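# Approval Trees: matching the true risk of the best pruning

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a learner can attain the *actual* excess risk of the best pruning of a classification tree, rather than an upper bound on it. We show that a weighted vote over subtrees, in which a leaf may approve several labels, does so up to a constant factor. It works on every tree and every distribution, using a logarithmic factor more data. That factor is necessary. With a constant factor more data, we determine the exact exponent of the attainable risk.

Pruning itself admits no such guarantee. In binary classification, if the best pruning has excess risk $\varepsilon$, then every pruning rule and every ordinary weighted-majority vote over subtrees can be held to $\varepsilon^{2/3}$, up to logarithms, and this exponent is tight. Finally, trees are the only families of partitions whose best member can be matched in this way.

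## 1 Introduction

A large classification tree can be regularized by selecting one of its subtrees [2] or by letting the subtrees vote [3, 4]. Nguyen and Kpotufe [1] showed that a PAC-Bayesian vote attains the convergence rates known for pruning. Their work leads to two questions. Can a vote be as good as the best pruning on the distribution at hand? And can voting do something that pruning cannot?

Existing guarantees settle neither question. They compare the learner with a subtree's approximation error *plus a complexity term*. This is so for [1], for penalized dyadic trees [5, 6, 7], and for recent bounds on optimal decision trees [8]. The complexity term bounds the estimation error over a class of distributions, and can be far larger than the error the subtree actually makes. Arlot and Bartlett [9] name the actual estimation error as the ideal remainder, and obtain remainders of minimax order under local margin conditions for nested models. In regression, comparison with an oracle's true risk is classical [10, 11], and averaging is known to improve on selection among nested models [12]. We know of no corresponding results for classification trees.

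**Statistical contribution.** Let $\mathcal E_n^*$ be the expected excess risk of the best subtree when its leaves are labeled from $n$ points. With $L$ classes, we show that a vote trained on $O(Ln\log n)$ points has excess risk at most $12L\,\mathcal E_n^*$, plus any prescribed inverse power of $n$ (Theorem 1). There is no assumption on the distribution, and the bound does not involve the size or depth of the tree. The factor $L$ and the amount of extra data are both of optimal order.

We then determine what is possible with less data (Theorem 2), and what is possible for pruning and majority voting (Theorem 3). For two classes and $\mathcal E_n^*\le\varepsilon=n^{-a}$ with $0<a<1$, the optimal guarantees are as follows. Exponents are exact up to $o(1)$, and the last row concerns binary trees of logarithmic depth.

| Learners allowed | Sample size | Optimal guarantee |
|---|---|---|
| all | $Kn$, $K\le2$ | $\varepsilon^{K/4}$ |
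| all | $Kn$, $K\ge2$ | $\varepsilon^{1/\log_2(2K/(K-1))}$ |
| all | $Cn\log n$ | $\Theta(\varepsilon)$ |
| pruning rules and majority votes | $Cn\log n$ | $\varepsilon^{2/3}$ |

The lower bound in the last row covers every penalty, every form of cross-validation, and every prior and posterior over subtrees.

**Algorithmic contribution.** One procedure attains the first three rows, in time linear in the size of the tree. Each node approves the labels that its own data cannot rule out, and deeper nodes receive more weight.

The principle of trusting the finest scale with significant evidence is not new. It underlies the method of intersecting confidence intervals [13, 14], which [15] applies to trees, and the adaptive nearest neighbor rule of [16]. For two classes our procedure is, up to the choice of test, the multi-group tree of Deng and Hsu [17] with constant predictors. Those works bound errors through confidence widths or local margins. What is new here is the comparison with the best pruning's true risk, its exact price, and the separation from pruning.

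**Paper Organization.** Section 2 defines the benchmark and the procedures. Section 3 states the statistical results, Section 4 gives the algorithm, and Section 5 records what remains open. The main proofs are in the Appendix.

## 2 Preliminaries

### 2.1 Classification setup

Let $(X,Y)\sim P$ take values in $\mathcal X\times[L]$, with $L\ge2$. The learner receives an i.i.d. sample $\mathcal S$ of size $N$. Write $\eta_l(x)=\mathbb P(Y=l\mid X=x)$ and $e_l(x)=\max_j\eta_j(x)-\eta_l(x)$. The **excess risk** of a classifier $h$ is $\mathcal E(h)=\mathbb E\,e_{h(X)}(X)$. As in [1], we rely on the fact that $e_l(x)\in[0,1]$ pointwise.

We fix a finite partition tree $T_0$ with $|T_0|$ nodes and depth $D_0\ge1$. Its root is $\mathcal X$, and each internal node is partitioned by its children. A **subtree** $T$ is obtained by turning some nodes into leaves, and $\pi(T)$ denotes its set of leaves.

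**Definition 1.** Let $h_T$ give each leaf of $T$ its most frequent label among $n$ i.i.d. points from $P$. Ties, including those in empty leaves, are broken uniformly at random. The **risk of the best pruning** is
$$\mathcal E_n^*=\min_T\ \mathbb E\,\mathcal E(h_T).$$

The minimizing subtree may depend on $P$ and $n$ in any way.

For a set $A$, let $p_l(A)=\mathbb P(X\in A,Y=l)$ and $p_*(A)=\max_lp_l(A)$. A maximizing label is a *mode* of $A$, and $g_l(A)=p_*(A)-p_l(A)$ is the *gap* of $l$. Put $e_l(A)=\mathbb E[e_l(X)\mathbb 1\{X\in A\}]$ and $b(A)=\min_le_l(A)$, so that $e_l(A)=b(A)+g_l(A)$. If $q_l(A)$ is the probability that Definition 1 gives $A$ the label $l$, then
$$\mathbb E\,\mathcal E(h_T)=B(T)+V_n(T),\qquad B(T)=\sum_{A\in\pi(T)}b(A),\qquad V_n(T)=\sum_{A\in\pi(T)}\sum_lg_l(A)q_l(A).\tag{1}$$

### 2.2 Pruning and majority voting

**Definition 2.** A labeling of the nodes is **local** if the label $l(A)$ depends only on $A$, the sample points in $A$ with their indices, and auxiliary randomness.

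- A **pruning rule** uses a local labeling and predicts with one subtree, chosen from $\mathcal S$ in any way.
- A **majority vote** uses a local labeling and a distribution $Q$ over subtrees, chosen from $\mathcal S$ in any way. It predicts the label of largest $Q$-weight, breaking ties in a fixed order.

Majority labels computed on all or part of the sample are local. The definition therefore covers cost-complexity pruning [2], the rule of [5] on a fixed tree, and the PAC-Bayes tree [1].

**Proposition 1** (Majority votes are prunings). *If $L=2$, every majority vote is a pruning rule.*

*Proof.* Give each node the total $Q$-weight of the subtrees having it as a leaf. These weights sum to 1 along every root-to-leaf path. Suppose ties go to label 1. Walk down from the root, and stop once the accumulated weight of nodes labeled 1 reaches $1/2$, or that of nodes labeled 2 exceeds $1/2$. This happens on every path, and the stopping node carries the winning label. Whether we stop at a node depends only on that node and its ancestors, so the stopping nodes are the leaves of a subtree. ∎

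### 2.3 Approval voting

To go beyond pruning, we let a node vote for a set of labels. Let $N_l(A)$ be the number of points of $\mathcal S$ in $A$ with label $l$, and fix a threshold $t\ge3$.

**Definition 3.** Let $W_l=\{w\in[0,\infty)^L:\ w_j\ge1\text{ for }j\ne l,\ \sum_jw_j\le L\}$. With $0\log0=0$, the **evidence against $l$** in $A$ is
$$\Lambda_l(A)=\max_{w\in W_l}\sum_jN_j(A)\log w_j .$$
Node $A$ **approves** $l$ if $\Lambda_l(A)\le t$, and **vetoes** it otherwise.

This is the likelihood-ratio test of the hypothesis that $l$ is a mode of $A$, and it has a closed form. If $l$ is a most frequent label in $A$, then $\Lambda_l=0$. Otherwise let $c>0$ solve $c-N_l=\sum_j(N_j-c)_+$. The maximum is attained at
$$w_l=N_l/c,\qquad w_j=\max(1,N_j/c)\quad(j\ne l).\tag{2}$$
Indeed, this vector sums to $L$ and maximizes each term of $\sum_j[N_j\log w_j-c(w_j-1)]$ over its allowed range.

**Definition 4.** For $0\le d\le D_0$, let $T^{(d)}$ be $T_0$ truncated at depth $d$, and let $Q(T^{(d)})\propto2^d$. A subtree approves $l$ at $x$ if its leaf containing $x$ does. The **approval vote** $\hat h_t(x)$ is a label approved at $x$ by the largest $Q$-weight of subtrees.

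Each truncation outweighs all shallower ones together. This gives the only property of the weights that we need:

> **(P)** Let $x\in A$. If some label is approved by every node on the path from $A$ down to the leaf containing $x$, then $A$ approves $\hat h_t(x)$.

## 3 Statistical results

### 3.1 Basic result for approval votes

Let $\psi_l(A)$ be the probability that $A$ approves $l$, and put
$$\Gamma=e^3\,(t\log(NL)+3)^{L-1}.$$

**Proposition 2** (Reduction to single nodes). *For every $T_0$, every $P$, every subtree $T$ and every $u\in(0,1/3]$,*
$$\mathbb E\,\mathcal E(\hat h_t)\le\frac{2L}{u}B(T)+\sum_{A\in\pi(T)}\sum_lg_l(A)\psi_l(A)+\Gamma e^{-(1-3u)t}.$$

The main obstacle is that the vote does not know where $T$ stops, and may change its prediction many times below a leaf of $T$. The proof charges these changes to the approximation error of that leaf through a telescoping sum. In view of (1), it then remains to compare $\psi_l(A)$ with $q_l(A)$ at a single node.

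### 3.2 Oracle risk for trees

**Theorem 1** (Matching the best pruning). *If $N\ge32Ltn$, then for every $T_0$ and every $P$,*
$$\mathbb E\,\mathcal E(\hat h_t)\le12L\,\mathcal E_n^*+2\Gamma e^{-t/2}.$$

**Corollary 1** (Transfer of rates). *Fix $L$ and $a>0$. Let $t=(2a+1)\log N$ and $n=\lfloor N/(32Lt)\rfloor$. Whenever $\mathcal E^*_n=O(n^{-a})$, we have $\mathbb E\,\mathcal E(\hat h_t)=O((\log N/N)^a)$.*

The corollary is immediate, since $\Gamma$ is polylogarithmic in $N$. It applies whatever the reason for the rate may be: smoothness, low noise, low intrinsic dimension, or a combination that varies over $\mathcal X$. In particular, the rate of [1] is the case $a=\alpha/(2\alpha+d)$, and rates faster than $1/n$ transfer as well. Taking $t=\log^2N$ handles all $a$ at once, with $\log^2 N$ in place of $\log N$.

### 3.3 Optimal rate of convergence

From now on $L$ and $a\in(0,1)$ are fixed, $\varepsilon=n^{-a}$, and $n\to\infty$. The best guarantee available from $N=\lceil Kn\rceil$ points is
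$$\mathcal M_n(K)=\sup_{T_0}\ \inf_{\hat h}\ \sup_{P:\ \mathcal E_n^*\le\varepsilon}\mathbb E\,\mathcal E(\hat h),$$
where the infimum is over all learners. Define
$$\kappa=\begin{cases}\dfrac{\log(1-1/L)}{\log(1-1/L)+\log(1-1/K)}&\text{if }K\ge L,\\[3mm] K/4&\text{if }L=2\text{ and }0<K\le2.\end{cases}$$

**Theorem 2** (Exact price of not knowing the subtree).

*(a) For fixed $K$ in either range, $\mathcal M_n(K)=\varepsilon^{\kappa+o(1)}$. The approval vote with $t=\kappa\log(1/\varepsilon)$ attains this rate.*

*(b) For all large $n$ and all $L\le K\le\log^2n$,*
$$\mathcal M_n(K)\ge\frac{L\varepsilon}{12}\exp\Big(\frac{L\log(1/\varepsilon)}{5K}\Big).$$

*The lower bounds hold on binary trees with at most $n$ leaves and depth $O(\log n)$.*

Theorem 1 gives $\mathcal M_n(K)\le13L\varepsilon$ for $K\ge96L\log(1/\varepsilon)$ and large $n$. By (b), neither the factor $L$ nor this value of $K$ can be improved by more than a universal constant. By (a), a binary learner with the oracle's own sample size can guarantee the fourth root of the oracle's risk, and no better power.

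### 3.4 Pruning cannot match the best pruning

**Theorem 3** (Separation). *Let $L=2$ and $N=\lceil Kn\rceil$.*

*(a) For all large $n$ and all $1\le K\le1/(\varepsilon\log n)$, there is a binary tree with at most $n$ leaves and depth $O(\log n)$ with the following property. For every pruning rule or majority vote $\hat h$, some $P$ has $\mathcal E_n^*\le\varepsilon$ and*
$$\mathbb E\,\mathcal E(\hat h)\ge\frac1{200}\Big(\frac{\varepsilon^2}{K\log n}\Big)^{1/3}.$$

*(b) If $T_0$ is binary and $K\ge576\log(|T_0|/\varepsilon)$, some pruning rule has $\mathbb E\,\mathcal E(\hat h)\le33D_0\,\varepsilon^{2/3}$ whenever $\mathcal E_n^*\le\varepsilon$.*

To guarantee $O(\varepsilon)$, pruning thus needs $K=\Omega(1/(\varepsilon\log n))$, while approval voting needs only $K=O(\log n)$. Already at $K=4$ the approval vote has exponent $\kappa>0.7>2/3$.

The reason is as follows. To isolate a small region whose label is clear, a pruning must also expose a neighboring cell, whose label may be noise. The oracle knows whether that noise is costly, and the learner does not. In an approval vote the noisy cell approves both labels and leaves the decision to its ancestors.

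### 3.5 Only trees can be matched

For a finite family $\Pi$ of finite partitions of $\mathcal X$, define $\mathcal E_n^*(\Pi)$ as in Definition 1, minimizing over $\Pi$. Two cells *cross* if they intersect and neither contains the other.

**Proposition 3** (Dichotomy). *If no two cells of partitions in $\Pi$ cross, then Theorem 1 holds for a suitable tree with $\mathcal E_n^*(\Pi)$ in place of $\mathcal E_n^*$. Otherwise, for every $N$ and every learner, some $P$ has $\mathbb E\,\mathcal E(\hat h)\ge1/(20\sqrt N)$, while $\mathcal E_n^*(\Pi)\le Le^{-cn}$ for all $n$. Here $c>0$ is universal.*

The negative half uses a three-point example of the kind used for overlapping groups in [18]. See also [9] for selection among non-nested models.

## 4 Algorithmic results

The vote is computed in two passes over $T_0$.

**Algorithm 1** (Approval tree)

1. *Bottom-up.* Compute the counts $N_l(A)$ at every node, and the vetoed labels from (2).
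2. *Top-down.* Pass the list $(1,\dots,L)$ to the root. Each node moves the labels it vetoes to the end, keeping the order within each of the two groups, and passes the list to its children.
3. At each leaf of $T_0$, store the first label of its resulting list.

**Proposition 4** (Computing the vote). *Given the counts at the leaves, Algorithm 1 computes $\hat h_t$ in time $O(|T_0|L\log L)$. Prediction requires one root-to-leaf traversal.*

*Proof.* Sort the counts of a node, and form prefix sums of $N_j$ and $N_j\log N_j$. Each $\Lambda_l$ then takes one binary search for $c$. The top-down pass is a radix sort of the labels by their approvals along the path, with the deepest node most significant. This is their order by $Q$-weight. ∎

## 5 Scope and open questions

The tree is fixed, or grown on independent data, and the lower bounds are worst-case over distributions that may depend on $n$. For $L\ge3$ and $K<L$ we have not determined the exponent. Theorem 3 concerns leaves that output a single label. It does not cover averages of real-valued leaf predictions, as in [4].

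## References

[1] T. Nguyen and S. Kpotufe. PAC-Bayes Tree: weighted subtrees with guarantees. *NeurIPS*, 2018.

[2] L. Breiman, J. Friedman, R. Olshen and C. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[3] J. Oliver and D. Hand. On pruning and averaging decision trees. *ICML*, 1995.

[4] D. Helmbold and R. Schapire. Predicting nearly as well as the best pruning of a decision tree. *Machine Learning*, 1997.

[5] C. Scott and R. Nowak. Minimax-optimal classification with dyadic decision trees. *IEEE Trans. Inf. Theory*, 2006.

[6] G. Blanchard, C. Schäfer, Y. Rozenholc and K.-R. Müller. Optimal dyadic decision trees. *Machine Learning*, 2007.

[7] P. Binev, A. Cohen, W. Dahmen and R. DeVore. Classification algorithms using adaptive partitioning. *Ann. Statist.*, 2014.

[8] Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of optimal decision trees. arXiv:2603.05340, 2026.

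[9] S. Arlot and P. Bartlett. Margin-adaptive model selection in statistical learning. *Bernoulli*, 2011.

[10] D. Donoho and I. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 1994.

[11] D. Donoho. CART and best-ortho-basis: a connection. *Ann. Statist.*, 1997.

[12] X. Chen, J. Klusowski and Y. S. Tan. Error reduction from stacked regressions. arXiv:2309.09880, 2023.

[13] A. Goldenshluger and A. Nemirovski. On spatially adaptive estimation of nonparametric regression. *Math. Methods Statist.*, 1997.

[14] O. Lepski, E. Mammen and V. Spokoiny. Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.*, 1997.

[15] N. Galbraith and S. Kpotufe. Classification tree pruning under covariate shift. arXiv:2305.04335, 2023.

[16] A. Balsubramani, S. Dasgupta, Y. Freund and S. Moran. An adaptive nearest neighbor rule for classification. *NeurIPS*, 2019.

[17] S. Deng and D. Hsu. Multi-group learning for hierarchical groups. *ICML*, 2024.

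[18] H. Sun, E. Chzhen, L. Ganassali and G. Stoltz. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.

[19] M. Okamoto. Some inequalities relating to the partial sum of binomial probabilities. *Ann. Inst. Statist. Math.*, 10, 1958.

## 6 Appendix

Throughout, let
$$H_l(A)=N\big(\sqrt{p_*(A)}-\sqrt{p_l(A)}\big)^2 .$$
We omit $A$ when it is clear from context.

### 6.1 Proposition 2

We need three lemmas. The first is a form of Ville's maximal inequality for nested sets and a fixed sample size.

**Lemma 1.** *Let $A_1\subseteq\dots\subseteq A_k$, $w\in[0,\infty)^L$ and $z\ge0$. Suppose $\sum_jp_j(A_i)(w_j-1)\le z$ for all $i$. Then for every $y$,*
$$\mathbb P\Big(\exists i:\ \sum_jN_j(A_i)\log w_j\ge y\Big)\le e^{Nz-y}.$$

*Proof.* Let $P'$ have density $w_Y/(1+z)$ with respect to $P$ on $\{X\in A_k\}$, and put its remaining mass at a new point outside $A_k$. The hypothesis gives, for every $i$,
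$$1-\frac{\sum_jp_j(A_i)w_j}{1+z}\ge\frac{P(X\notin A_i)}{1+z}.$$
So $P'$ is a probability measure, and $P'(X\notin A_i)\ge P(X\notin A_i)/(1+z)$.

Let $F_i$ be the event that $i$ is the first index at which the level $y$ is reached. It is determined by the sample with each point outside $A_i$ replaced by a blank. On $F_i$, the likelihood ratio of this censored sample is at least $(1+z)^{-N}e^y$. Hence $P'^N(F_i)\ge e^{y-Nz}P^N(F_i)$. Now sum over the disjoint events $F_i$. ∎

The next lemma shows that a label which is nearly a mode along a path is unlikely to be vetoed anywhere on it.

**Lemma 2.** *Let $u\in(0,1/3]$. Suppose $H_l(A)\le u^2t$ for every node $A$ of a fixed downward path. The probability that some node of the path vetoes $l$ is at most $\Gamma e^{-(1-3u)t}$.*

*Proof.* We first discretize the test. Suppose $A$ vetoes $l$. Write the maximizer (2) as $w_j=1+\lambda_j$ for $j\ne l$, and $w_l=1-\lambda_l$, where $\lambda_l=\sum_{j\neq l}\lambda_j\le1$. Then $\Lambda_l=\sum_j\phi_j(\lambda_j)$, where
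$$\phi_j(y)=N_j\log(1+y)-cy\quad(j\ne l),\qquad\phi_l(y)=N_l\log(1-y)+cy .$$
On $[0,\lambda_j]$, each $\phi_j$ is concave, nondecreasing and $N$-Lipschitz, with $\phi_j(0)=0$.

For $j\ne l$, round $\lambda_j$ down to a point $\lambda_j'$ of the grid
$$\{0\}\cup\{(1-1/t)^i:\ 0\le i\le\lceil t\log(NL)\rceil\},$$
and put $\lambda_l'=\sum_{j\ne l}\lambda_j'$. Then $\lambda_j'\ge(1-1/t)\lambda_j-1/(NL)$ for $j\neq l$, and $\lambda_l\ge\lambda'_l\ge(1-1/t)\lambda_l-1/N$. The corresponding vector $w'$ therefore satisfies
$$\sum_jN_j\log w_j'=\sum_j\phi_j(\lambda_j')\ge(1-1/t)\Lambda_l-2>t-3 .$$
There are at most $e^{-3}\Gamma$ possible vectors $w'$.

Fix one of them and any node of the path, and write $\xi=H_l/N$, so that $g_l=\xi+2\sqrt{\xi p_l}$. For $y\in[0,1]$ we have $(1+y)^{1-u}\le1+(1-u)y$ and $(1-y)^{1-u}\le1-(1-u)(y+uy^2/2)$. Thus
$$\sum_jp_j\big((w_j')^{1-u}-1\big)\le(1-u)\Big(\lambda_l'g_l-\frac u2p_l\lambda_l'^2\Big)\le(1-u)\Big(\xi+\frac{2\xi}u\Big)\le\frac{2ut}N .$$
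The middle step uses $\lambda'_l\le1$ and maximizes over $\lambda_l'\sqrt{p_l}$. Apply Lemma 1 to $(w')^{1-u}$ with $y=(1-u)(t-3)$. The resulting probability is at most $e^3e^{-(1-3u)t}$, and a union bound over $w'$ finishes the proof. ∎

Conversely, a label far from being a mode is rarely approved.

**Lemma 3.** *For every node and label, $\psi_l\le e^{t-H_l/2}$. Consequently $\sqrt{H_l}\,\psi_l\le\sqrt{2t}$.*

*Proof.* We may assume $p_l<p_m$ for a mode $m$. Put $x=\sqrt{p_l/p_m}$. Take $w_m=2/(1+x)$, $w_l=2x/(1+x)$, and $w_j=1$ otherwise. Then $w\in W_l$, so approval implies $\prod_jw_j^{-N_j}\ge e^{-t}$. This product has expectation $(1-H_l/(2N))^N$, and Markov's inequality gives the first claim. For the second, use $\psi_l\le1$ when $H_l\le2t$, and note that $\sqrt He^{t-H/2}$ decreases for $H\ge2t$. ∎

**Proof of Proposition 2.** Fix a mode $m(A)$ of each node $A$. The *successors* of $A$ are the highest descendants $A'$ of $A$ with $H_{m(A)}(A')>u^2t$. Let $\mathcal F$ be the smallest family of nodes that contains $\pi(T)$ and is closed under taking successors. Let $A^\circ$ be $A$ with its successors removed. The sets $A^\circ$, $A\in\mathcal F$, partition $\mathcal X$ and do not depend on the sample.

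First, fix $A\in\mathcal F$ and $x\in A^\circ$. Every node on the path from $A$ to the leaf of $x$ has $H_{m(A)}\le u^2t$. By Lemma 2 and (P), node $A$ approves $\hat h_t(x)$ except with probability $\delta=\Gamma e^{-(1-3u)t}$. Since $0\le e_l(x)\le1$, we get $\mathbb E\,e_{\hat h_t(x)}(x)\le\delta+\sum_le_l(x)\psi_l(A)$. Integrating over $x$,
$$\mathbb E\,\mathcal E(\hat h_t)\le\delta+\sum_{A\in\mathcal F}\sum_le_l(A^\circ)\psi_l(A).\tag{3}$$

Second, let $\Delta(A)=b(A)-\sum_{A'}b(A')$, where $A'$ ranges over the successors of $A$. For every $l$,
$$0\le e_l(A^\circ)=\Delta(A)+g_l(A)-\sum_{A'}g_l(A').$$
Using this for general $l$, and then for $l=m(A)$, gives
$$e_l(A^\circ)\le\Delta(A)+g_l(A),\qquad\sum_{A'}g_{m(A)}(A')\le\Delta(A).\tag{4}$$
In particular $\Delta(A)\ge0$. By telescoping, $\sum_{A\in\mathcal F}\Delta(A)=B(T)$.

Third, consider a successor $A'$ of $A$, and write $m=m(A)$. If $p_l(A')\ge p_m(A')$, then $g_l(A')\le g_m(A')$. Otherwise, the identity $g_l=\sqrt{H_l/N}\,(\sqrt{p_*}+\sqrt{p_l})$ gives $g_l(A')\le g_m(A')\sqrt{H_l(A')/H_m(A')}$. By Lemma 3 and $H_m(A')>u^2t$, in both cases
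$$g_l(A')\psi_l(A')\le\frac{\sqrt2}u\,g_m(A').\tag{5}$$

Finally, substitute (4) into (3). The terms $\Delta(A)$ contribute at most $LB(T)$. By (5) and (4), the terms $g_l\psi_l$ of nodes in $\mathcal F\setminus\pi(T)$ contribute at most $(\sqrt2L/u)B(T)$. Since $1+\sqrt2/u\le2/u$, the proposition follows. ∎

### 6.2 Theorem 1

The next lemma bounds the oracle's own error probabilities from both sides. Let $Z_j$ be the number of its $n$ points that fall in the node and have label $j$.

**Lemma 4.** *Every mode $m$ has $q_m\ge1/L$. For every label $l$,*
$$\sqrt{q_l}\ge L^{-1/2}-\sqrt{2nH_l/N},\qquad q_l\le e^{-nH_l/N}.$$

*Proof.* Exchanging $Z_l$ and $Z_m$ maps an outcome in which $l$ wins to an outcome, at least as likely, in which $m$ wins. So $q_m\ge q_l$ for all $l$, and $q_m\ge1/L$.

Record each point by its label if it falls in the node, and by a blank otherwise. Exchange $p_l$ and $p_m$ in the law of this record. Under the new law, $l$ wins with probability at least $1/L$. The squared Hellinger distance $\sum(\sqrt P-\sqrt{P'})^2$ between the two laws is $2H_l/N$ for one point, hence at most $2nH_l/N$ for $n$ points. The square roots of the two probabilities of any event differ by at most the Hellinger distance. This proves the lower bound.

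For the upper bound, let $x=\sqrt{p_l/p_m}$. Then $q_l\le\mathbb P(Z_l\ge Z_m)\le\mathbb E\,x^{Z_m-Z_l}=(1-H_l/N)^n$. The case $p_l=0$ follows by continuity. ∎

**Proof of Theorem 1.** If $H_l\ge4t$, Lemma 3 gives $\psi_l\le e^{-t}$. If $H_l<4t$, then $2nH_l/N\le1/(4L)$, and Lemma 4 gives $q_l\ge1/(4L)$. So $\psi_l\le4Lq_l+e^{-t}$ in both cases. Proposition 2 with $u=1/6$ now yields
$$\mathbb E\,\mathcal E(\hat h_t)\le12L\,B(T)+4L\,V_n(T)+Le^{-t}+\Gamma e^{-t/2}.$$
Use $L\le\Gamma$ and minimize over $T$. ∎

### 6.3 Theorem 2: upper bound

The exact exponent comes from the following inequality.

**Lemma 5.** *Let $0<r\le1/L$ and $\theta=\log(1-r)/\log(1-1/L)$. If $y_1,\dots,y_L>0$ have product 1, then*
$$\sum_j(1-r+ry_j)^{-1/\theta}\le L .$$

*Proof.* Define $x=x(y)>0$ by $(1+x)^\theta=1+ry/(1-r)$. Then $x$ is increasing, $x(1)=1/(L-1)$, and
$$\frac{d\log x}{d\log y}=\frac1\theta\Big(1-\frac{(1+x)^{1-\theta}-1}x\Big).$$
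This is nondecreasing in $x$, because $0<\theta\le1$. So $\log x$ is convex in $\log y$. With $x_j=x(y_j)$, Jensen's inequality gives $\prod_jx_j\ge(L-1)^{-L}$.

Put $z_j=x_j/(1+x_j)$. The $j$th term of the sum equals $\frac L{L-1}(1-z_j)$, so we must show $\sum_jz_j\ge1$. If this failed, then for every $j$,
$$1-z_j>\sum_{i\ne j}z_i\ge(L-1)\prod_{i\ne j}z_i^{1/(L-1)}.$$
Multiplying over $j$ would give $\prod_jx_j<(L-1)^{-L}$, a contradiction. ∎

We use it to control $\psi_l$ and $q_l$ through a single quantity.

**Lemma 6.** *Fix a label $l$ and a node with all $p_j>0$. There is $I\in[0,1)$ such that, with $v=nI/(1-I)$ and any $r,\theta$ as in Lemma 5,*
$$\psi_l\le e^{\theta t-rNI},\qquad q_l\ge\frac1L\exp\big(-v-2L^{3/2}\sqrt v\big).$$

*Proof.* Choose $c\in[p_l,p_*]$ with $\log(c/p_l)=\sum_{j\ne l}(\log(p_j/c))_+$. Put $s_j=(\log(p_j/c))_+$ for $j\ne l$, and $s_l=\log(p_l/c)$, so that $\sum_js_j=0$. The numbers $\tilde p_j=p_je^{-s_j}$ are at most $c$, with equality if $j=l$ or $s_j\neq0$. Define
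$$I=\sum_j(p_j-\tilde p_j)=c\sum_j(e^{s_j}-1-s_j)\ge\frac c2\sum_{j\ne l}s_j^2.\tag{6}$$

By Lemma 5, the vector $w_j=(1-r+re^{-s_j})^{-1/\theta}$ lies in $W_l$. Approval of $l$ therefore implies $\prod_jw_j^{-\theta N_j}\ge e^{-\theta t}$. This product has expectation $(1-rI)^N$, which proves the first bound.

For the second, let $\tilde P$ give probability $\tilde p_j/(1-I)$ to label $j$ in the node, and the rest to a blank. For $n$ points,
$$\frac{dP^n}{d\tilde P^n}=(1-I)^ne^{-R},\qquad R=\sum_{j\ne l}s_j(Z_l-Z_j).$$
If $s_j>0$, then under $\tilde P$ the difference $Z_l-Z_j$ has mean zero and variance $2nc/(1-I)$. By (6) and Cauchy–Schwarz, $\tilde{\mathbb E}|R|\le2\sqrt{Lv}$.

Label $l$ is a mode under $\tilde P$, so it wins with probability at least $1/L$. Jensen's inequality, conditionally on this event, gives $q_l\ge L^{-1}(1-I)^n\exp(-L\tilde{\mathbb E}|R|)$. Finally, $(1-I)^n\ge e^{-v}$. ∎

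**Proof of the upper bound.** Let $t=\kappa\log(1/\varepsilon)$, and apply Lemma 6 as follows.

- If $K\ge L$, take $r=1/K$. Then $\theta=1/\kappa-1$ and $\psi_l\le e^{\theta t-nI}$.
- If $L=2$ and $K\le2$, take $r=1/2$. Then $\theta=1$ and $\psi_l\le e^{t-KnI/2}$.

In both cases $\psi_l\le e^{-t}$ when $nI\ge t/\kappa$, and $\psi_l\le e^{(1/\kappa-1)t-nI}$ when $nI<t/\kappa$. In the latter situation $v=nI+O(t^2/n)$, so $q_l\ge e^{-nI-O(\sqrt t)}$. Hence, for large $n$,
$$\psi_l\le e^{-t}+e^{(1/\kappa-1)t+C\sqrt t}\,q_l,$$
where $C$ depends only on $K$ and $L$. Both sides are continuous in $(p_j)$, so the inequality also holds when some $p_j$ vanish.

Proposition 2, with $u=1/t$ and the best subtree, gives
$$\mathbb E\,\mathcal E(\hat h_t)\le2Lt\varepsilon+e^{(1/\kappa-1)t+C\sqrt t}\varepsilon+(L+e^3\Gamma)e^{-t}=\varepsilon^{\kappa+o(1)}.\qquad∎$$

### 6.4 Theorem 2: lower bounds

The lower bounds of Theorems 2 and 3 share one construction. Take a balanced binary tree with $M$ leaves, called *blocks*, each of mass $1/M$. Subdivide each block into two or three single-point leaves.

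Under the prior, the blocks are independent. Each has *type 1* with probability $\rho\le1/2$, and *type 0* otherwise. The *cost* of a classifier on a block is $M$ times the block's contribution to the excess risk. We call a quantity *negligible* if it is $n^{-\omega(1)}$.

**Lemma 7.** *Suppose $\rho M\ge n^{(1-a)/2}$. Suppose each block can be pruned so that its expected cost under Definition 1 is at most $\varepsilon/2$ for type 0, and at most $\varepsilon/(4\rho)$ for type 1. If a learner has prior expected cost at least $\beta$ on every block, then some $P$ has $\mathcal E_n^*\le\varepsilon$ and $\mathbb E\,\mathcal E(\hat h)\ge\beta-n^{-\omega(1)}$.*

*Proof.* If at most $2\rho M$ blocks have type 1, then $\mathcal E_n^*\le\varepsilon$. By Chernoff's bound this fails with prior probability at most $e^{-\rho M/3}$. Excess risks are at most 1. ∎

**Proof of the lower bounds.** Give the learner a Poisson number of points with mean $N'=N+N^{2/3}$. This number is at least $N$ except with negligible probability. The counts of all leaf–label pairs are now independent Poisson variables, whose means we call *intensities*. In particular, other blocks carry no information about a given block's type.

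Take $M=\lfloor N'/\log^5n\rfloor$, so that each block has intensity $k=N'/M\sim\log^5n$. Put $r=n/N'$, so that $r\le1/K$ and $rK\to1$.

Each block has two leaves. One is a *cell* of intensity $O(\log^3n)$. The other is an *anchor*, which holds the remaining mass and on which $Y=1$. Since $rk\ge(1-o(1))\log^3n$, Lemma 4 shows that the oracle gives label 1 to both the block and the anchor, except with negligible probability.

Under type 0, label 1 will be optimal on the cell, so keeping the block whole has negligible cost. Under type 1, the oracle splits the block.

Let $c_0$ be the cost of predicting a label other than 1 on the cell under type 0. Let $c_1$ be the cost of predicting 1 there under type 1. If $P_0,P_1$ are the laws of the block's counts, every learner has prior expected cost at least
$$\sum_\omega\min\big\{(1-\rho)c_0P_0(\omega),\ \rho c_1P_1(\omega)\big\}.\tag{7}$$

*Case $L\le K\le\log^2n$.* All estimates below are uniform in $K$. Put
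$$\zeta=(1-r)(1-1/L),\qquad J=\Big\lfloor\frac{\log(1/\varepsilon)-\sqrt{\log n}}{\log(1/\zeta)}\Big\rfloor=\Theta(\log n),\qquad\mu=\frac J{1-r}.$$

- Under type 0 the cell has intensity $J$, and each label other than 1 has intensity $(J-1)/L$. Thus $c_0=1/k$.
- Under type 1 the cell has intensity $\mu$, spread evenly over the labels $2,\dots,L$. Thus $c_1=\mu/(k(L-1))$.

Set $\rho=L\varepsilon e^{r\mu}/(5c_1)$. We have $\varepsilon\le e^{-\sqrt{\log n}}\zeta^J$. Since $r\le1/L$, we also have $e^{r\mu}\le(1-r)^{-2J}\le\zeta^{-J}$. Hence $\varepsilon/5\le\rho=o(1)$.

Under type 1, the oracle gives the cell label 1 only if the cell is empty, and then with probability $1/L$. Up to a negligible term, its cost is at most $c_1e^{-r\mu}/L=\varepsilon/(5\rho)$. So Lemma 7 applies.

Consider an outcome in the cell with $i\le J$ points, none labeled 1. Its likelihood ratio of type 1 to type 0 is $e^{-r\mu}(\zeta(1-1/J))^{-i}$. Multiplied by $\rho c_1$, this is at most $Le^{-\sqrt{\log n}}$, which is below $(1-\rho)c_0$ for large $n$. The anchor counts have means $k-J$ and $k-\mu$, so their laws are at total variation distance $O(J/\sqrt k)=o(1)$. Therefore (7) is at least
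$$(1-o(1))\,\rho c_1\,\mathbb P(\mathrm{Poi}(\mu)\le J)=(1-o(1))\frac{L\varepsilon}5\sum_{i\le J}\frac{e^{-J}J^i}{i!}(1-r)^{-i}.$$

A $\mathrm{Poi}(J)$ variable lies in $[J-J^{2/3},J]$ with probability tending to $1/2$. Also, $-J\log(1-r)\sim(1-\kappa)\log(1/\varepsilon)$. We conclude that
$$\mathcal M_n(K)\ge\frac{L\varepsilon}{12}\exp\big((1-o(1))(1-\kappa)\log(1/\varepsilon)\big).$$
This gives the lower bound in (a) for $K\ge L$. It also gives (b), because $1-\kappa\ge L/(4K)$.

*Case $L=2$, with $K\le2$ fixed.* Let $\rho=1/2$ and $\nu=\lceil\log^3n\rceil$. Let $d$ be the least positive integer with $4rd^2/\nu\ge\log(4/\varepsilon)$, so that $d=\Theta(\log^2n)$. In the cell, give labels 1 and 2 the intensities $(\nu+1,\nu-1)$ under type 0, and $(\nu-2d,\nu+2d)$ under type 1. The anchor is the same under both types.

By Lemma 4, under type 1 the oracle mislabels the cell with probability at most $e^{-4rd^2/\nu}\le\varepsilon/4$. So Lemma 7 applies. By Stirling's formula, the cell counts $(\nu-d,\nu+d)$ have probability
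$$\exp\big(-(1+o(1))d^2/\nu-O(\log\nu)\big)=\varepsilon^{K/4+o(1)}$$
under each type. Since $c_0,c_1\ge2/k$, the sum (7) is at least $\varepsilon^{K/4+o(1)}$. ∎

### 6.5 Theorem 3

**Proof of (a).** By Proposition 1 it suffices to treat pruning rules. We use exactly $N$ points and write the labels as $\pm1$. Set
$$\gamma=\Big(\frac{\varepsilon^2}{K\log n}\Big)^{1/3},\qquad M=\Big\lfloor\frac{n\gamma}{\log n}\Big\rfloor,\qquad\rho=\frac\varepsilon{8\gamma},\qquad s=\frac12\sqrt{\frac MN}.$$
For large $n$ we have $\varepsilon\le\gamma\le\varepsilon^{2/3}$ and $\rho M\ge n\varepsilon/(16\log n)$. Also $N/M\le2K\log n/\gamma$, which gives $\rho s\ge\gamma/23$.

Each block has two children. One is a leaf $C$ of relative mass $1/2$. The other splits into a *needle* of relative mass $\gamma$ and an *anchor* of relative mass $1/2-\gamma$. The prior gives each block an independent uniform sign $\sigma$. We set $Y=\sigma$ on the anchor and $Y=-\sigma$ on the needle. On $C$, the label equals $\sigma$ with probability $1/2$ under type 0, and $(1+s)/2$ under type 1.

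First we bound the oracle's cost. Under type 0 it keeps all three leaves. It pays only if the needle or the anchor is empty, so its expected cost is at most $e^{-n\gamma/M}\le1/n\le\varepsilon/2$. Under type 1 it keeps the block whole. Label $\sigma$ has relative mass at least $3/4-\gamma$, so by Lemma 4 it wins except with probability at most $e^{-n\gamma/M}$. The expected cost is at most $\gamma+1/n\le\varepsilon/(4\rho)$. So Lemma 7 applies.

Now fix a pruning rule and a block. Let $\mathbb P_0,\mathbb P_1$ be the joint laws of the sample, the signs, the other types and the rule's randomness, given this block's type. Their divergence satisfies $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Ns^2/(2M)=1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $F$ be the event $l(C)=-\sigma$, and $G$ the event that $C$ is a leaf of the chosen subtree. Under type 0 the points in $C$ and their indices are independent of $\sigma$, so locality gives $\mathbb P_0(F)=1/2$. Hence
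$$\mathbb P_0(G^c)+\mathbb P_1(F\cap G)\ge\mathbb P_0(F)-\tfrac14=\tfrac14 .$$

On $G^c$ the classifier is constant on the block, and costs at least $\gamma$. On $F\cap G$, under type 1, it costs at least $s/2$. The prior expected cost is therefore at least $\frac14\min\{(1-\rho)\gamma,\rho s/2\}\ge\gamma/184$. Lemma 7 completes the proof. ∎

**Proof of (b).** Let $t=\log(|T_0|/\varepsilon)$ and $\tau=\varepsilon^{2/3}$. Label each node by majority. Write $N(A)=N_1(A)+N_2(A)$, $\hat g(A)=|N_1(A)-N_2(A)|$ and $g(A)=|p_1(A)-p_2(A)|$. Call $A$ *clear* if $|\sqrt{N_1(A)}-\sqrt{N_2(A)}|>4\sqrt t$.

Let $U(A)$ be the largest sum of $\hat g$ over disjoint clear descendants of $A$ whose label differs from that of $A$. Starting at the root, split $A$ exactly when $U(A)>\tau N(A)$. Call the resulting subtree $\hat T$.

A binomial variable $Z$ satisfies $\mathbb P(|\sqrt Z-\sqrt{\mathbb EZ}|>\sqrt t)\le2e^{-t}$ [19]. So, except with probability $4\varepsilon$, we have $|\sqrt{N_l}-\sqrt{Np_l}|\le\sqrt t$ for all nodes and both labels. Factoring differences of squares gives two facts on this event.

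- A clear node is labeled by its mode. It satisfies $\hat g/4\le Ng\le9\hat g/4$ and $\hat g\ge4\sqrt{tN(A)}\ge16t$. It also satisfies $N(p_1+p_2)\le2N(A)$.
- An unclear node has $H_l\le36t$ for both labels. Hence $Ng\le\sqrt{72tN(p_1+p_2)}$, and $q_l\ge1/8$ by Lemma 4.

Suppose $A$ is clear and is split. We claim that $Ne_m(A)\ge\sqrt{\tau tN(A)}$ for both labels $m$. If $m\ne l(A)$, this follows from $Ne_m(A)\ge\hat g(A)/4$. If $m=l(A)$, it follows from $Ne_m(A)\ge U(A)/4$ and $U(A)\ge\max\{\tau N(A),16t\}$. So each unclear child $A'$ of $A$ satisfies
$$g(A')\le12\sqrt{tN(A)}/N\le12\tau^{-1/2}e_m(A).\tag{8}$$

On any node, any classifier has excess at most $e_1+e_2=2b+g$. Let $T$ be the best subtree. We bound the excess of our rule on each $A^*\in\pi(T)$.

1. *$A^*$ is unclear.* The excess is at most $2b(A^*)+8\sum_lg_l(A^*)q_l(A^*)$.
2. *$A^*$ is clear and lies within a leaf $A$ of $\hat T$.* The excess is $b(A^*)$, plus $g(A^*)$ if the two labels differ. These extra terms total at most $9U(A)/(4N)$ within $A$, and hence at most $9\tau/4$ overall.
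3. *$A^*$ is clear and is split in $\hat T$.* Let $m$ be its mode. Descend from $A^*$ until reaching an unclear node or a leaf of $\hat T$. On a clear leaf $A'$ the excess is at most $e_m(A')$. On an unclear node $A'$ it is at most $2e_m(A')+g(A')$. Sum (8) over at most $D_0$ levels, with two children per node. The total is at most $(2+24D_0\tau^{-1/2})\,b(A^*)$.

Altogether, the expected excess risk is at most $26D_0\tau^{-1/2}\varepsilon+3\tau+4\varepsilon\le33D_0\varepsilon^{2/3}$. ∎

### 6.6 Proposition 3

*Proof.* Suppose no two cells cross. Order the cells, together with $\mathcal X$, by inclusion. If $A$ properly contains a cell of some $\pi\in\Pi$, then every cell of $\pi$ that meets $A$ lies properly inside $A$. So the maximal cells properly inside $A$ partition $A$. The cells therefore form a partition tree, and every $\pi\in\Pi$ is the leaf set of a subtree. Theorem 1 applies.

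Suppose instead that $A\in\pi$ crosses $A'\in\pi'$. Put mass $1/3$ on each of three points $x_1\in A\setminus A'$, $x_2\in A'\setminus A$ and $x_0\in A\cap A'$. Let $Y=1$ at $x_1$ and $Y=2$ at $x_2$. At $x_0$, let $Y\in\{1,2\}$ equal 1 with probability $(1\pm s)/2$, where $s=1/(2\sqrt N)$.

For the sign $+$ use $\pi$, and for the sign $-$ use $\pi'$. The chosen partition has no approximation error. In each of its cells of positive mass, every label other than the mode has gap at least $1/3$. Lemma 4 gives $\mathcal E_n^*(\Pi)\le Le^{-cn}$.

The two laws of $\mathcal S$ have Kullback–Leibler divergence at most $Ns^2=1/4$. By Pinsker's inequality, under one of them the learner errs at $x_0$ with probability at least $0.32$. Such an error adds at least $s/3$ to the excess risk, and $0.32\,s/3\ge1/(20\sqrt N)$. ∎
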